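\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{Exact and Near-Optimal Tracking for Positive Systems with an Unknown State-Dependent Power Law Input Delay and Input Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive cascades such as blood coagulation receive their input through a saturation and through a delay that is an unknown power of a state. Ghetmiri and Menezes stated a local ultimate bound on the tracking error of these systems. We determine how small such a bound can be made for a large class of them. For plants with a bounded open-loop response, and a reference that is known in advance, we construct a controller that is given neither the dynamics, nor the saturation, nor the delay. It comes arbitrarily close to every error level that the known, delay-free plant can attain from each reachable state, along stabilizable trajectories with a Lipschitz input, a saturation margin, and a delay rate uniformly below one. For triangular plants it measures only the output, and the noise-free error tends to zero whenever level zero is attainable in this sense. For contracting plants that satisfy an explicit inequality between the power law and the saturation floor, the bound is arbitrarily close to the least possible under any input, for every bounded reference. For stable linear cascades, this inequality is necessary and sufficient for the delay to cost no accuracy. The published coagulation model satisfies it. The controller searches an infinite family of models and is not claimed to be computationally practical.
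\end{abstract}

\end{frontmatter}

\section{Introduction}

The states and inputs of a positive system are non-negative quantities, such as concentrations or populations \cite{farina}. In biochemical cascades the input also saturates, and it acts after a delay that shortens as a concentration rises. Ghetmiri and Menezes \cite{gm} modeled these effects by a logistic function and a power law. Their main theorem gives an ultimate bound on the tracking error within a domain of attraction. It assumes that the closed-loop error and delay rate are bounded, and it restricts the error of a delay estimate. The bound is not shown to be small, and it is not compared with what is possible.

Known state-dependent input delays can be compensated by predictor feedback when the plant is known. The basic design is due to Bekiaris-Liberis and Krstic \cite{bk}, and it requires a delay rate below one; see \cite{li} for a recent extension. Unknown state-dependent variations of the delay are tolerated locally if they are small and slow \cite{bkrobust}. For an unknown constant delay, delay-adaptive predictors regulate known nonlinear plants \cite{bpk,bhan}. Zhao, Wang, and Lan \cite{zhao} obtain exact tracking for unknown linear plants with an unknown constant delay, using a measured actuator state. For uncertain nonlinear plants, Obuz et al.\ \cite{obuz} obtain an ultimate bound from a sufficiently accurate delay estimate. Berger et al.\ \cite{berger} keep the error in a delay-corrected envelope when the delays are known and small. We know of no result that gives exact or near-optimal tracking when the nonlinear dynamics, the saturation, and a long state-dependent delay are all unknown.

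This paper supplies such a result, for plants with a bounded open-loop response and references known in advance. Its contributions are:
\begin{enumerate}[(1)]
\item a controller that approaches every error level that is \emph{feasible} for the known, delay-free plant (Definition~\ref{def:feasible}), with an explicit allowance for measurement noise, and that achieves exact tracking by noise-free output feedback for triangular plants when level zero is feasible (Theorem~\ref{thm:main});
\item a proof that, for contracting plants satisfying an explicit inequality, no input of any kind improves on the infimum of the feasible levels (Theorem~\ref{thm:opt});
\item a proof that this inequality is sharp for linear cascades: when it fails, the delay makes a trackable reference untrackable (Theorem~\ref{thm:sharp}).
\end{enumerate}

Several ingredients are borrowed. Prediction up to the arrival time of a command comes from \cite{bk}. Exhaustive search as a means of adaptation goes back to M{\aa}rtensson \cite{martensson}, and the elimination of candidates by data is the principle of unfalsified control \cite{safonov}. Preferring models that promise good performance is the optimism of \cite{kumar}. The closest architecture is that of Ho et al.\ \cite{ho}, who combine a convergent sequence of consistent models with a robust controller that is assumed to be available, in discrete time. Here that inner controller has to be built. The difficulty is that a wrong model can drive the delay rate above one, after which the plant rereads old commands.

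Section~\ref{sec:motiv} recalls the motivating system. Section~\ref{sec:theory} gives the controller and the theorems. Section~\ref{sec:app} applies them, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Biomolecular Problem Motivation}\label{sec:motiv}

The coagulation model of \cite{gm}, which is based on \cite{menezes}, is
\begin{equation}\label{eq:coag}
\dot x_1=x_2-d_1x_1,\quad \dot x_2=x_3-d_2x_2,\quad \dot x_3=-d_3x_3+g\big(u(t-\tau(x_3))\big).
\end{equation}
The states are the concentrations of thrombin, prothrombinase, and the complex of tissue factor with factor VIIa. The aim is to make thrombin follow a prescribed course.

Three features of this problem guide our formulation. The parameters differ between patients, so the controller should not need them. Thrombin is the measured quantity, so output feedback is desirable. Finally, a prescribed course may lie beyond what a saturated input can produce, and then the sensible goal is the least achievable error.

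\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Formulation}

We write $|\cdot|$ for the maximum norm, $D^+$ for the upper right Dini derivative, and $b=(0,\dots,0,1)^\top$. The plant is that of \cite{gm}:
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=x_{i+1}+h_i(x),\qquad i=1,\dots,n-1,\\
\dot x_n&=f(x)+g\big(u(t-\tau(x_n(t)))\big),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:gtau}
g(u)=\frac{\beta}{1+\exp(-k_s(u-\eta))},\qquad \tau(s)=\gamma s^{-k_d}.
\end{equation}
Here $h_i=-d_ix_i+\mathcal H_i$ and $f=-d_nx_n+\mathcal F$, where $d_i\ge0$ and $\mathcal H_i,\mathcal F\ge0$ on $\R^n_+$. The constants $\beta,k_s,\eta,\gamma,k_d$ are positive. The input is non-negative, with $u(t)=0$ for $t\le0$. The initial state $x(0)\in\R_+^n$ is arbitrary subject to $x_n(0)>0$. Of the plant data, the controller knows only $n$.

Let $X=(x_2+h_1,\dots,x_n+h_{n-1},f)$. The \emph{delay-free plant} is
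\begin{equation}\label{eq:free}
\dot x=X(x)+bv,\qquad v(t)\in[g(0),\beta]\ \text{measurable}.
\end{equation}
Every solution of \eqref{eq:plant} is a trajectory of \eqref{eq:free}. Let $\mathcal R(t)$ be the set of states that \eqref{eq:free} can reach from $x(0)$ at time $t$, and let $\mathcal R$ be the closure of $\bigcup_{t\ge0}\mathcal R(t)$.

\begin{assumption}\label{as:smooth}
On $\R^n$, the function $f$ is locally Lipschitz, and $h_i$ has locally Lipschitz partial derivatives of order $n-i$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The set $\mathcal R$ is bounded.
\end{assumption}

This open-loop condition allows local instability and multiple equilibria. It holds, for example, if all $d_i>0$ and $\mathcal H_i,\mathcal F$ are bounded.

\begin{assumption}\label{as:ref}
The reference $x_r:\R_+\to\R_+$ is bounded and known in advance.
\end{assumption}

The tracking error is $e_1=x_r-x_1$. Since $X_i\ge0$ on the face $x_i=0$ of the orthant, $\mathcal R\subset\R_+^n$. Since $\dot x_n\ge-d_nx_n+g(0)$ and $g(0)>0$,
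\begin{equation}\label{eq:floor}
x_n\ge\underline x:=\min\{x_n(0),\,g(0)/d_n\}>0\quad\text{on }\mathcal R,
\end{equation}
where $g(0)/0=\infty$. The delay is therefore bounded, and the lower bound on $x_n$ that is assumed in \cite{gm} holds automatically.

We call $\phi(t)=t-\tau(x_n(t))$ the \emph{clock}. It is the time at which the command now acting was issued. Its speed $1-\dot\tau$ equals
\begin{equation}\label{eq:speed}
c(x,v)=|\tau'(x_n)|\,\big(v-w(x)\big),\qquad w(x)=-f(x)-\frac{x_n^{k_d+1}}{k_d\gamma}.
\end{equation}
The clock runs backward when $v<w(x)$.

\begin{definition}\label{def:regular}
A trajectory $(x^*,v^*)$ of \eqref{eq:free} on $[t_0,\infty)$ is \emph{$N$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] The input $v^*$ is $N$-Lipschitz, $g(0)+1/N\le v^*\le\beta-1/N$, and $c(x^*(t),v)\ge1/N$ for all $t\ge t_0$ and $v\in[v^*(t),\beta]$.
\item[(R2)] There are $N$-Lipschitz real functions $K(t,\tilde x)$ and $V(t,\tilde x)$ on $\{t\ge t_0,\ |\tilde x|<1/N\}$, both zero at $\tilde x=0$, such that $V\ge|\tilde x|$ and $D^+V\le-V/N$ along
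\[
\dot{\tilde x}=X(x^*+\tilde x)-X(x^*)+bK(t,\tilde x).
\]
\end{enumerate}
\end{definition}

By \eqref{eq:speed}, the last part of (R1) just says that $\dot\tau\le1-1/N$ along $x^*$. Condition (R2) is local exponential stabilizability.

\begin{definition}\label{def:feasible}
A level $\epsilon\ge0$ is \emph{feasible} if there is an $N$ such that, for all $t_0\ge N$ and $\xi\in\mathcal R(t_0)$, some $N$-regular trajectory has $x^*(t_0)=\xi$ and $\limsup_{t\to\infty}|x_r-x_1^*|\le\epsilon$. The infimum of the feasible levels is $\epsilon^\star\in[0,\infty]$.
\end{definition}

Feasibility concerns a designer who knows the plant and its state and faces no delay. It assumes nothing about our closed loop.

The plant is \emph{triangular} if each $h_i$ depends only on $x_1,\dots,x_i$. It is \emph{contracting} (compare \cite{lohmiller}) if, on a convex open set containing $\mathcal R$, the field $X$ is $C^1$ and
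\begin{equation}\label{eq:dom}
\pi_i\,\partial_iX_i+\sum_{l\ne i}\pi_l\,|\partial_lX_i|\le-\lambda\pi_i,\qquad i=1,\dots,n,
\end{equation}
for some constants $\pi_i,\lambda>0$. A \emph{linear cascade} has $\mathcal H_i=\mathcal F=0$ and all $d_i>0$, as in \eqref{eq:coag}. It is triangular, and it is contracting with $\pi_{i+1}=d_i\pi_i/2$. For triangular plants and for contracting plants, (R2) is automatic (Lemma~\ref{lem:normal} in the Appendix).

\subsection{Controller Development}\label{sec:ctrl}

The controller receives a measurement $y$ and a noise bound $\nu\ge0$. In \emph{state mode}, which applies to all plants, $|y-x|\le\nu$. In \emph{output mode}, which applies to triangular plants, $|y-x_1|\le\nu$. At each integer time the controller selects a model that explains the data and promises the desired accuracy. It then issues each command for the moment at which that model says it will arrive.

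\paragraph{Models}
Let $L\ge2$ and $B_L=[-L,L]^n$. A \emph{model of order $L$} is a tuple $Q=(A,T,g_Q,z_0)$ with the following properties.
\begin{itemize}
\item The maps $A:B_L\to\R^n$, $T:B_L\to\R_+$, and $\nabla T$ are bounded by $L$ and are $L$-Lipschitz.
\item The function $g_Q$ is logistic as in \eqref{eq:gtau}, with its three parameters in $[1/L,L]$, and $z_0\in B_L$.
\item In output mode, $A_i(z)=z_{i+1}$ for $i<n$.
\end{itemize}
Let $\dist(Q,Q')$ be the largest of the uniform distances between the maps $A,T,\nabla T$ and the distances between the parameters and between the initial states. By the Arzel\`a--Ascoli theorem, the models of order $L$ form a compact metric space $\mathcal M_L$.

Extend $A$ and $T$ to $\R^n$ by clipping each coordinate to $[-L,L]$. For a locally Lipschitz input $u$, the \emph{response} $z^Q$ is the unique solution of
\[
\dot z=A(z)+b\,g_Q\big(u(t-T(z))\big),\qquad z(0)=z_0 .
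\]
Its output $y^Q$ is $z^Q$ in state mode and $z^Q_1$ in output mode. Its clock is $\phi^Q(t)=t-T(z^Q(t))$, and we put $c_Q(z,v)=1-\nabla T(z)\cdot(A(z)+bv)$. The \emph{arrival time} of the command issued at time $j\ge0$ is
\[
\sigma^Q(j)=\min\{t\ge0:\phi^Q(t)=j\}\in[j,j+L].
\]
This time, and the response up to it, depend only on $u|_{(-\infty,j]}$.

A \emph{plan of level $\epsilon$} for $Q$ is a trajectory $(z^*,v^*)$ of $\dot z=A(z)+bv$ that stays in $B_{L-1}$, satisfies $\limsup|x_r-z_1^*|\le\epsilon$, and is $L$-regular with $A,g_Q,c_Q$ in place of $X,g,c$. The functions $K$ and $V$ are part of the plan.

\paragraph{Ordering the models}
A \emph{schedule} is a sequence of orders and levels $(L_m,\epsilon_m)$, $m=0,1,\dots$. We use two.
\begin{itemize}
\item \textbf{Schedule I} is given a desired accuracy $\epsilon$ and no bound on the plant. It has $L_m=m+2$, with $\epsilon_m=\epsilon$ in output mode and $\epsilon_m=\epsilon-1/L_m$ in state mode.
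\item \textbf{Schedule II} is given one large parameter $L$ and no desired accuracy. It has $L_m=L$ and $\epsilon_m=m/L$.
\end{itemize}
Every nonempty compact metric space is a continuous image of the Cantor set $\mathcal C\subset[0,1]$ \cite[Theorem 4.18]{kechris}. For each $m$, fix a continuous map from the \emph{block} $2m+\mathcal C$ onto $\mathcal M_{L_m}$. Points of the blocks are called \emph{labels}. A label in block $m$, with model $Q$, \emph{passes at time $j$} if
\begin{enumerate}
\item[(T1)] $z^Q\in B_{L_m}$ and $|y-y^Q|\le\nu$ on $[0,j]$; and
\item[(T2)] either $j<L_m$, or $Q$ has a plan of level $\epsilon_m$ that starts at time $\sigma^Q(j)$ from $z^Q(\sigma^Q(j))$.
\end{enumerate}

\paragraph{Control law}
For a block of order $L$, define
\[
\rho=\frac1{30nL^3},\quad M=\frac{2L^2}{\rho},\quad U=L+L\ln(2L^2),\quad \langle q\rangle=\max\Big\{\frac{\rho q}{L},-q\Big\}.
\]
Every model of order $L$, with upper saturation level $\beta_Q$, satisfies $g_Q(U)\ge\beta_Q-1/(2L)$. Start with $\vartheta_{-1}=0$ and no stored plan. At each time $j=0,1,\dots$, perform three steps.

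\emph{Step 1: select.} Let $\vartheta_j$ be the infimum of the passing labels $\theta\ge\vartheta_{j-1}$. (If there is none, keep $u$ constant from now on.) Choose a passing label $\theta_j\in[\vartheta_j,\vartheta_j+2^{-j-1}]$. It lies in the same block as $\vartheta_j$. Let $L$ be the order of that block and $Q_j$ the model of $\theta_j$, with components $A^j,T^j,g_j$. Put $\sigma_j=\sigma^{Q_j}(j)$ and $\zeta_j=z^{Q_j}(\sigma_j)$.

\emph{Step 2: plan.} Discard the stored plan if the block has changed. If no plan is stored, $j\ge L$, and $u(j)=U$, store a plan supplied by (T2), together with its model $Q^*=Q_j$. When a plan is stored, with $A^*$ the vector field of $Q^*$, define
\begin{align}
\kappa_j(t,z)&=v^*(t)+K(t,z-z^*(t))+A_n^*(z)-A_n^j(z),\label{eq:kappa}\\
q_j&=g_j(u(j))-\kappa_j(\sigma_j,\zeta_j),\nonumber\\
W_j&=V(\sigma_j,\zeta_j-z^*(\sigma_j))+\langle q_j\rangle .\label{eq:W}
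\end{align}
Set $W_j=\infty$ if no plan is stored or these expressions are undefined.

\emph{Step 3: act.} If $W_j\le\rho$ and $\dist(Q_j,Q^*)\le\rho^2$, take a \emph{tracking step}. That is, with $q(t)=q_j\exp(-M(t-\sigma_j))$, solve
\begin{equation}\label{eq:pred}
\dot z=A^j(z)+bv,\qquad v=\min\{\kappa_j(t,z)+q(t),\,g_j(U)\},\qquad z(\sigma_j)=\zeta_j,
\end{equation}
until the time $\sigma_j'$ at which $t-T^j(z(t))=j+1$, and define $u$ on $[j,j+1]$ by
\begin{equation}\label{eq:u}
u\big(t-T^j(z(t))\big)=g_j^{-1}(v(t)),\qquad \sigma_j\le t\le\sigma_j'.
\end{equation}
Otherwise take a \emph{reset step}: discard the plan, and let $u$ move linearly from $u(j)$ to $u(j+1)=U$.

The reset exploits the monotonicity of the power law. A large input raises $x_n$, shortens the delay, and drives the clock forward. For the same reason, $\langle q\rangle$ penalizes an excess of input much less than a deficit.

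\subsection{Stability Analysis}

Put $p=1$ in state mode and $p=2/(n+1)$ in output mode.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:ref} hold, and let the plant be triangular if output mode is used. Let $\epsilon>\epsilon^\star$. In output mode, $\epsilon=0$ is also allowed if level zero is feasible. Apply the controller of Section~\ref{sec:ctrl} with Schedule~I for this $\epsilon$, or with Schedule~II for any $L\ge L_0$, where $L_0$ depends on the plant, $x(0)$, $x_r$, and $\epsilon$.

Then $u$ is non-negative, bounded, and Lipschitz. The state is bounded and non-negative, $x_n\ge\underline x$, and
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}|e_1(t)|\le\epsilon+C\nu^{p},
\end{equation}
where $C$ depends neither on $\nu$ nor on the noise signal. In particular, $e_1(t)\to0$ when $\epsilon=\nu=0$.
\end{theorem}

\noindent\textit{Proof.} See Appendix.

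\medskip
We next compare $\epsilon^\star$ with the true optimum. Let $\epsilon^0$ be the infimum of $\limsup|e_1|$ over all trajectories of \eqref{eq:free} from $x(0)$. No controller for \eqref{eq:plant}, however well informed, achieves less than $\epsilon^0$. Let $\epsilon^1$ be the same infimum over the trajectories whose delay rate has essential upper limit at most one. Define
\[
\bar x=\limsup_{t\to\infty}\sup_{x\in\mathcal R(t)}x_n,\qquad w_0(s)=d_ns-\frac{s^{k_d+1}}{k_d\gamma},
\]
\begin{equation}\label{eq:wstar}
w^\star=\max_{0\le s\le\bar x}w_0(s)=w_0\bigg(\min\bigg\{\bar x,\Big(\frac{k_d\gamma d_n}{k_d+1}\Big)^{1/k_d}\bigg\}\bigg).
\end{equation}
For a linear cascade $\bar x=\beta/d_n$, so $w^\star<\beta$ for all $\gamma$ and $k_d$.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:smooth}--\ref{as:ref} hold, let the plant be contracting, and let $w^\star<\beta$.
\begin{enumerate}[(a)]
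\item We have $\epsilon^\star=\epsilon^1<\infty$.
\item If $w^\star\le g(0)$, then $\epsilon^\star=\epsilon^0$. Hence, for $\nu=0$, the ultimate error under Schedule~II tends to the optimum $\epsilon^0$ as $L\to\infty$.
\item Level zero is feasible if a single trajectory of \eqref{eq:free} from $x(0)$ has $e_1\to0$ and satisfies (R1), for some $N$, from some time on.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Consider a linear cascade with $w^\star>g(0)$. There are a smooth, positive, periodic reference and a constant $c_0>0$ such that $\epsilon^0=0$, while $\limsup|e_1|\ge c_0$ for every Borel input and every absolutely continuous solution of \eqref{eq:plant} on $\R_+$.
\end{theorem}

\noindent\textit{Proofs.} See Appendix.

\medskip
Thus, for a linear cascade, the delay costs no ultimate accuracy on any bounded reference if and only if $w^\star\le g(0)$. When it costs none, ignorance of the plant and of the delay costs none either.

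\begin{remark}
In Theorem~\ref{thm:main}, Assumption~\ref{as:bounded} serves only to confine the closed-loop solution, and the regular trajectories that issue from it, to one compact set. With Schedule~I it can be replaced by an a priori assumption of that kind, in the manner of \cite{gm}. The constant $C$ then depends on that set.
\end{remark}

\begin{remark}
Exact tracking needs some advance knowledge of $x_r$. In a linear cascade $\tau\ge\tau_0$ for some $\tau_0>0$, so the input up to time $t$ fixes the state on $[t,t+\tau_0]$. Take a constant reference whose equilibrium input lies in $(g(0),\beta)$. At each of a sequence of well-separated times, either add or omit a fixed, sufficiently small smooth bump of duration $\tau_0$. Level zero is feasible for all these references by Theorem~\ref{thm:opt}(c). A deterministic controller that sees only the past of $x_r$ errs by half the bump height for one of the two choices, every time.
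\end{remark}

\section{Controller Application}\label{sec:app}

\subsection{Analytical Results}

The parameters printed in \cite{gm} for \eqref{eq:coag} are $d_1=1.1311$, $d_2=1.1362$, $d_3=0.2727$, $\beta=50$, $\eta=75$, $k_s=0.0224$, $\gamma=4.48$, and $k_d=0.322$. They give $w^\star\approx0.0015$ and $g(0)\approx7.85$. Theorem~\ref{thm:opt}(b) therefore applies, and it would continue to apply up to $\gamma\approx70$. We take $\nu=0$ and measure only $x_1$.

\textbf{Case 1: Attainable references.} For a smooth reference with bounded derivatives, put $v_r=\prod_{i=1}^3(\frac{d}{dt}+d_i)\,x_r$. If
\[
g(0)<\liminf v_r\le\limsup v_r<\beta,
\]
then Theorems~\ref{thm:main} and~\ref{thm:opt}(c) give $e_1\to0$. For example, $x_r=75+25\sin(0.15t)$ has $16.1\le v_r\le36.5$ and is tracked exactly.

\textbf{Case 2: Unattainable references.} With the printed parameters, every input gives $\limsup x_1\le\beta/(d_1d_2d_3)\approx142.7$, and $x_1$ tends to this value under $v\equiv\beta$. The references $200\tanh^2(0.15t)$ and $300+100\sin(0.15t)$ of \cite{gm} thus have $\epsilon^0\approx57.3$ and $\epsilon^0\approx257.3$. Schedule~II approaches these values without being told them.

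\textbf{Case 3: An unstable set point.} Keep $g$ and $\tau$, and take the autocatalytic plant with $n=1$, $d_1=1$, and $\mathcal F(x)=20x^l/(30^l+x^l)$ for even $l>6$. The set point $x_r=30$ has the unstable pole $l/6-1$ and a delay of about $1.5$. The delay-free input $v=30-\mathcal F(x)\in(10,30]$ gives $\dot x=30-x$. It satisfies (R1) because $w\le w_0<1$. Hence Theorem~\ref{thm:main} gives $e_1\to0$, however large the product of the pole and the delay.

\subsection{Controller Performance Comparison}

Theorem~1 of \cite{gm} is local, uses a delay estimate, and requires derivatives of the output. Theorem~\ref{thm:main} has no domain of attraction and uses no delay estimate. For triangular plants it needs only a noisy output. Its bound is zero, or arbitrarily close to optimal, under the conditions stated above.

The analysis in \cite{gm} also needs a delay rate below one, along the closed loop. In the notation of that paper, the weight $\omega_2=k\alpha/(1-\varphi_2)$ is positive only if the rate bound satisfies $\varphi_2<1$. In that case $\omega_2\ge k\alpha$, whereas the last gain condition requires $\omega_2<k\alpha/8$. The printed gain conditions therefore cannot be met, and we do not use that theorem. Our rate condition concerns only the comparison trajectories, and the closed-loop clock may reverse during the transient.

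The price is paid in three ways. Our controller uses the future of the reference. It is an existence construction, far more complex than the law in \cite{gm}. It also comes with no bound on the length of the transient, during which resets raise the input nearly to saturation.

\section{Conclusions}\label{sec:concl}

For positive cascades with a bounded open-loop response and a known reference, an unknown power law delay, an unknown saturation, and unknown dynamics do not prevent a controller from approaching any feasible error level. For contracting plants with $w^\star\le g(0)$ the resulting bound approaches the optimum, and for linear cascades this inequality is sharp. The exact optimum beyond the threshold, the least sufficient preview, and an efficient implementation remain open.

\begin{thebibliography}{99}

\bibitem{farina} L.~Farina, S.~Rinaldi, Positive Linear Systems: Theory and Applications, Wiley, 2000.

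\bibitem{gm} D.~E. Ghetmiri, A.~A. Menezes, Control of positive systems with an unknown state-dependent power law input delay and input saturation, arXiv:2212.12095 (2022).

\bibitem{bk} N.~Bekiaris-Liberis, M.~Krstic, Compensation of state-dependent input delay for nonlinear systems, IEEE Transactions on Automatic Control 58~(2) (2013) 275--289.

\bibitem{li} T.~Li, P.~Shang, M.~Diagne, Multi-layer predictor feedback design for nonlinear integro-differential equations with state-dependent input delays, arXiv:2604.06918 (2026).

\bibitem{bkrobust} N.~Bekiaris-Liberis, M.~Krstic, Robustness of nonlinear predictor feedback laws to time- and state-dependent delay perturbations, arXiv:1209.1729 (2012).

\bibitem{bpk} D.~Bresch-Pietri, M.~Krstic, Delay-adaptive control for nonlinear systems, IEEE Transactions on Automatic Control 59~(5) (2014) 1203--1218.

\bibitem{bhan} L.~Bhan, M.~Krstic, Y.~Shi, Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors, arXiv:2509.26443 (2025).

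\bibitem{zhao} Z.~Zhao, J.~Wang, W.~Lan, Data-driven safe output regulation of strict-feedback linear systems with input delay, arXiv:2601.14089 (2026).

\bibitem{obuz} S.~Obuz, J.~R. Klotz, R.~Kamalapurkar, W.~Dixon, Unknown time-varying input delay compensation for uncertain nonlinear systems, Automatica 76 (2017) 222--229.

\bibitem{berger} T.~Berger, L.~N. Bikas, J.~Hachmeister, G.~A. Rovithakis, Prescribed performance control of uncertain higher relative degree nonlinear systems in the presence of delays, arXiv:2509.08601 (2025).

\bibitem{martensson} B.~M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, Systems \& Control Letters 6~(2) (1985) 87--91.

\bibitem{safonov} M.~G. Safonov, T.-C. Tsao, The unfalsified control concept and learning, IEEE Transactions on Automatic Control 42~(6) (1997) 843--847.

\bibitem{kumar} P.~R. Kumar, A.~Becker, A new family of optimal adaptive controllers for Markov chains, IEEE Transactions on Automatic Control 27~(1) (1982) 137--146.

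\bibitem{ho} D.~Ho, H.~M. Le, J.~C. Doyle, Y.~Yue, Online robust control of nonlinear systems with large uncertainty, arXiv:2103.11055 (2021).

\bibitem{menezes} A.~A. Menezes, R.~F. Vilardi, A.~P. Arkin, M.~J. Cohen, Targeted clinical control of trauma patient coagulation through a thrombin dynamics model, Science Translational Medicine 9~(371) (2017).

\bibitem{lohmiller} W.~Lohmiller, J.-J.~E. Slotine, On contraction analysis for non-linear systems, Automatica 34~(6) (1998) 683--696.

\bibitem{kechris} A.~S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\end{thebibliography}

\section*{Appendix}

The constant $C$ may change from line to line. We use the Landau--Kolmogorov inequality in the following form. If $\psi^{(l-1)}$ is $C_0$-Lipschitz and $|\psi|\le\delta\le1$ on an interval of length one, then on that interval
\begin{equation}\label{eq:LK}
|\psi^{(i)}|\le C(l,C_0)\,\delta^{1-i/l},\qquad 0\le i<l.
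\end{equation}
Indeed, on a subinterval of length $\delta^{1/l}$ the Taylor polynomial of degree $l-1$ is $O(\delta)$, and all norms on such polynomials are equivalent after rescaling.

\medskip
\noindent\textbf{Theorem~\ref{thm:main}.}
The proof uses three lemmas. The first places the plant among the models. The second analyzes one step. The third shows that resets stop.

\begin{lemma}\label{lem:normal}
(a) For a triangular or contracting plant, there is an $N$ such that every trajectory of \eqref{eq:free} in $\mathcal R$ satisfies (R2).

(b) If $\epsilon'$ is feasible, there is an $L_*$, independent of $\nu$, such that every block with $L_m\ge L_*$ and $\epsilon_m\ge\epsilon'$ contains a label that passes at all times.
\end{lemma}

\begin{proof}
(a) Let the plant be contracting, and put $\|\tilde x\|_\pi=\max_i|\tilde x_i|/\pi_i$. By \eqref{eq:dom} and the mean value theorem, for $x$ and $x+\tilde x$ in the given convex set,
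\begin{equation}\label{eq:inc}
\operatorname{sgn}(\tilde x_i)\big(X_i(x+\tilde x)-X_i(x)\big)\le-\lambda|\tilde x_i|\quad\text{whenever }|\tilde x_i|/\pi_i=\|\tilde x\|_\pi .
\end{equation}
So we may take $K=0$ and $V$ a multiple of $\|\tilde x\|_\pi$.

Let the plant be triangular. Put $\Phi_1=x_1$ and $\Phi_{i+1}=\nabla\Phi_i\cdot X$ for $i<n$. By induction, $\Phi_{i+1}-x_{i+1}$ depends only on $x_1,\dots,x_i$ and has locally Lipschitz derivatives of order $n-i$. Hence $\Phi$ is a diffeomorphism of $\R^n$, and $\Phi$ and $\Phi^{-1}$ have locally Lipschitz derivatives. In the coordinates $z=\Phi(x)$, system \eqref{eq:free} becomes
\[
\dot z_i=z_{i+1}\quad(i<n),\qquad \dot z_n=a(z)+v,
\]
with $a$ locally Lipschitz. Take $K=a(z^*)-a(z^*+\tilde z)-\ell^\top\tilde z$, where $\ell$ stabilizes the chain of integrators. Take for $V$ a multiple of the square root of a quadratic Lyapunov function of that stabilized chain. This gives (R2) in the $z$ coordinates. Substituting $\tilde z=\Phi(x^*+\tilde x)-\Phi(x^*)$ and rescaling $V$ gives it in the $x$ coordinates.

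(b) In state mode, let $\chi\ge0$ be a smooth cutoff that equals one near $\mathcal R$ and has compact support in $\{x_n>0\}$, which is possible by \eqref{eq:floor}. Take $Q=(\chi X,\chi\tau,g,x(0))$. In output mode, work in the $z$ coordinates. Cut off $a$ and $\tau\circ(\Phi^{-1})_n$ in the same way around $\Phi(\mathcal R)$, and take $z_0=\Phi(x(0))$.

For all large $L$ this is a model of order $L$. Its response to any input is $x$ or $\Phi(x)$, so (T1) holds. Its state at time $\sigma^Q(j)\ge j$ corresponds to a point of $\mathcal R(\sigma^Q(j))$. For $L$ large and $j\ge L$, Definition~\ref{def:feasible} supplies a plan of level $\epsilon'$ from that point. Here (R1) does not depend on the coordinates, and in output mode (R2) comes from part (a). So (T2) holds.
\end{proof}

Put $\omega=0$ in output mode and $\omega=\rho/2$ in state mode.

\begin{lemma}\label{lem:step}
Every step is well defined, keeps $u$ continuous, and produces on $[j,j+1]$ an input with values in $[0,U]$ and a Lipschitz constant depending only on $n$ and $L$. A newly stored plan leads to a tracking step. In a tracking step, on $[\sigma_j,\sigma_j']$, the solution of \eqref{eq:pred} equals $z^{Q_j}$, we have $\dot\phi^{Q_j}\ge1/(2L)$, the difference $v-\kappa_j$ lies between $0$ and $q$, and
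\begin{equation}\label{eq:decay}
\mathcal W(t):=V(t,z-z^*)+\langle q\rangle\le\omega+(W_j-\omega)\exp\big(-(t-\sigma_j)/L\big).
\end{equation}
\end{lemma}

\begin{proof}
The order $L$ never decreases, so $u(j)\in[0,U]$ by induction. The claims about resets follow. For a new plan, $Q^*=Q_j$, $\zeta_j=z^*(\sigma_j)$, and $q_j=g_j(U)-v^*(\sigma_j)\in[0,L]$. Hence $W_j\le\rho$, and a tracking step is taken.

Consider a tracking step. Put $\tilde z=z-z^*$, and argue on the maximal interval on which $\mathcal W\le2\rho$. There $|\tilde z|\le2\rho<1/L$, $z\in B_L$, $q\ge-2\rho$, and $|\kappa_j-v^*|\le3L\rho$. Since $\dist(Q_j,Q^*)\le\rho^2$, the upper saturation levels $\beta_j,\beta^*$ of the two models differ by at most $\rho$. Their lower levels differ by at most $L^2\rho^2\le\rho$. Therefore
\[
\kappa_j\le\beta_j-\frac1L+4L\rho\le g_j(U),
\]
and so $v-\kappa_j$ lies between $0$ and $q$. It follows that $v\ge v^*-4L\rho>g_j(0)$, and that $v$ is within $4L\rho$ of some $v'\in[v^*,\beta^*]$. Consequently
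\[
|c_{Q_j}(z,v)-c_{Q^*}(z^*,v')|\le n\,(3L\rho\cdot2L+L\cdot7L\rho)\le\frac1{2L}.
\]
By (R1), $c_{Q_j}(z,v)\ge1/(2L)$.

By \eqref{eq:kappa} and \eqref{eq:pred},
\[
\dot{\tilde z}=A^*(z^*+\tilde z)-A^*(z^*)+bK(t,\tilde z)+b(v-\kappa_j)+\Delta,
\]
where $\Delta$ is $A^j(z)-A^*(z)$ with its last component set to zero. In output mode $\Delta=0$, and in state mode $|\Delta|\le\rho^2$. In both modes $|\Delta|\le\omega/L^2$. Using (R2) and $|q|\le(L/\rho)\langle q\rangle$, we obtain
\[
D^+\mathcal W\le-\frac VL+L|q|+\frac\omega L-M\langle q\rangle\le-\frac{\mathcal W-\omega}{L}.
\]
This gives \eqref{eq:decay}. In particular $\mathcal W\le\rho$, so the estimates persist until the clock reaches $j+1$.

The clock has a $2L$-Lipschitz inverse, so \eqref{eq:u} defines $u$. The function $v$ is Lipschitz, with values in $[g_j(0),g_j(U)]$, and $g_j^{-1}$ is Lipschitz on that interval. All these constants depend only on $n$ and $L$. Also $v(\sigma_j)=g_j(u(j))$, so $u$ is continuous at $j$. By \eqref{eq:u}, $z$ solves the delayed equation of $Q_j$, and uniqueness gives $z=z^{Q_j}$.
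\end{proof}

\begin{lemma}\label{lem:settle}
Suppose that a label in block $m_0$ passes at all times. Then $u$ is bounded and Lipschitz. Moreover, there are $\nu_0,C>0$, depending only on $n$ and $L_0,\dots,L_{m_0}$ in the schedule, such that for $\nu\le\nu_0$ and some $m\le m_0$,
\[
\limsup_{t\to\infty}|e_1|\le
\begin{cases}
\epsilon_m+C\nu^p&\text{in output mode},\\
\epsilon_m+1/L_m+C\nu^p&\text{in state mode}.
\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{The models converge.} The sequence $\vartheta_j$ is nondecreasing and never exceeds the label that always passes. So $\theta_j$ converges, and it eventually stays in one block $m\le m_0$. Write $L=L_m$. By continuity, $Q_j\to Q_\infty\in\mathcal M_L$. By Lemma~\ref{lem:step}, $u$ is bounded by $C$ and is $C$-Lipschitz.

Let $z^j,\phi^j$ and $z^\infty,\phi^\infty$ be the responses and clocks of $Q_j$ and $Q_\infty$ under the complete closed-loop input $u$. These responses solve ordinary differential equations with $C$-Lipschitz right sides, whether or not the clocks are monotone. By Gronwall's inequality, $z^j\to z^\infty$ on compact intervals. Passing to the limit in (T1) gives
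\begin{equation}\label{eq:limit}
z^\infty\in B_L,\qquad |y-y^{Q_\infty}|\le\nu,\qquad |x_1-z_1^\infty|\le2\nu\qquad\text{on }\R_+ .
\end{equation}
The model $Q_\infty$ need not be the plant.

\emph{Their predictions agree.} Let $\nu\le1/2$ and let $j$ be large. On $[0,j]$ the outputs of $Q_j$ and $Q_\infty$ differ by at most $2\nu$. Hence
\[
|z^j(j)-z^\infty(j)|\le C\nu^p .
\]
In state mode this is immediate. In output mode, apply \eqref{eq:LK} with $l=n+1$ to $\psi=z_1^j-z_1^\infty$ on $[j-1,j]$. The derivatives $\psi,\dots,\psi^{(n-1)}$ are the components of $z^j-z^\infty$, and $\psi^{(n)}$ is $C$-Lipschitz.

Put $\delta_j=\nu^p+\dist(Q_j,Q_\infty)+\dist(Q_{j+1},Q_\infty)$. Gronwall's inequality, started at times $j$ and $j+1$, gives
\begin{equation}\label{eq:close}
\begin{aligned}
|z^j-z^\infty|&\le C\delta_j&&\text{on }[j,j+L+2],\\
|z^j-z^{j+1}|+|\phi^j-\phi^{j+1}|&\le C_1\delta_j&&\text{on }[j+1,j+L+2].
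\end{aligned}
\end{equation}

\emph{Their arrival times agree.} Suppose that step $j$ is a tracking step and that $\delta_j$ is small. We have $\sigma_j'\in[j+1,j+1+L]$, and $\sigma_j'-\sigma_j\ge1/C$ because $\phi^j$ is $C$-Lipschitz. Also $\phi^j\le j$ on $[0,\sigma_j]$, and $\dot\phi^j\ge1/(2L)$ on $[\sigma_j,\sigma_j']$.

The point $z^j(\sigma_j')$ is within $\rho$ of $B_{L-1}$, and $\dot\phi^j$ is $C$-Lipschitz while $z^j\in B_L$. So there is an $s_0\in(0,1]$, independent of $j$ and $\nu$, with $\dot\phi^j\ge1/(4L)$ on $[\sigma_j',\sigma_j'+s_0]$. For $0<s\le s_0$ it follows that
\[
\phi^j\le j+1-\frac{s}{4L}\ \text{ on }[0,\sigma_j'-s],\qquad \phi^j(\sigma_j'+s)\ge j+1+\frac s{4L}.
\]
Take any such $s>4LC_1\delta_j$. Since $\sigma_{j+1}\ge j+1$, estimate \eqref{eq:close} shows that $\phi^{j+1}$ first reaches $j+1$ within distance $s$ of $\sigma_j'$. Therefore
\begin{equation}\label{eq:arrival}
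|\sigma_{j+1}-\sigma_j'|+|\zeta_{j+1}-z^j(\sigma_j')|\le C\delta_j .
\end{equation}

\emph{Resets stop.} For small $\delta_j$, \eqref{eq:arrival} gives $\sigma_{j+1}>\sigma_j$ and $|\zeta_{j+1}-z^*(\sigma_{j+1})|<1/L$. So $W_{j+1}$ is finite. Fix the plan and the value $u(j+1)$. Then the expression \eqref{eq:W} is $C$-Lipschitz in the model, the time, and the state. Its value at $(Q_j,\sigma_j',z^j(\sigma_j'))$ is at most $\mathcal W(\sigma_j')$, because $v-\kappa_j$ lies between $0$ and $q$. By \eqref{eq:decay} and \eqref{eq:arrival},
\begin{equation}\label{eq:rec}
W_{j+1}\le\omega+\lambda_0\max\{W_j-\omega,0\}+C_2\delta_j ,
\end{equation}
where $\lambda_0<1$ and $C_2$ are independent of $j$, $\nu$, and the plan.

Choose $\nu_0$ small and then $J\ge L$ large so that, for $\nu\le\nu_0$ and all $j,j'\ge J$, the block is fixed, the preceding estimates apply, and
\[
C_2\delta_j\le(1-\lambda_0)\rho/2,\qquad \dist(Q_j,Q_{j'})\le\rho^2 .
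\]
Since $\omega\le\rho/2$, \eqref{eq:rec} gives $W_{j+1}\le\rho$ after any tracking step $j\ge J$. If a reset occurs at some $j\ge J$, then step $j+1$ stores a plan with $Q^*=Q_{j+1}$ and is a tracking step. By induction, so is every later step. Whether or not such a reset occurs, all sufficiently late steps are tracking steps with the same plan.

\emph{The error bound.} We have $W_j\le\rho\le1/L$ for large $j$. In output mode $\omega=0$, and \eqref{eq:rec} also gives $\limsup W_j\le C\nu^p$. By \eqref{eq:decay}, \eqref{eq:close}, and $V\ge|\tilde z|$,
\[
|z_1^\infty-z_1^*|\le\max\{W_j,\omega\}+C\delta_j\quad\text{on }[\sigma_j,\sigma_j'].
\]
Both functions are $C$-Lipschitz, so by \eqref{eq:arrival} the same bound, with a larger $C$, holds on $[\sigma_j,\sigma_{j+1}]$. These intervals cover all large times. The claim follows from \eqref{eq:limit}, $\delta_j\to\nu^p$, and $\limsup|x_r-z_1^*|\le\epsilon_m$.
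\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about the state hold because $x(t)\in\mathcal R$. Choose a feasible $\epsilon'<\epsilon$, or $\epsilon'=0$ if $\epsilon=0$.

Under Schedule~I, Lemma~\ref{lem:normal}(b) applies to some block $m_0$ that does not depend on $\nu$. Lemma~\ref{lem:settle} then gives \eqref{eq:main} for $\nu\le\nu_0$, whatever the final block is.

Under Schedule~II, let $L\ge L_*$ and $m_0=\lceil L\epsilon'\rceil$. If $\epsilon>0$, also require $2/L\le\epsilon-\epsilon'$. Then $\epsilon_m+1/L\le\epsilon$ for all $m\le m_0$. If $\epsilon=0$, then $m_0=0$ and we are in output mode. In both cases the two lemmas give \eqref{eq:main} for $\nu\le\nu_0$.

Finally, $|e_1|$ has a bound that does not depend on the input. So \eqref{eq:main} holds for $\nu>\nu_0$ after $C$ is enlarged.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:opt}.}

\begin{proof}
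(a) A regular trajectory, preceded by a trajectory that reaches its starting point, is admitted in the definition of $\epsilon^1$. Hence $\epsilon^1\le\epsilon^\star$. Since $\mathcal F\ge0$, we have $w(x)\le w_0(x_n)$, and so
\begin{equation}\label{eq:wlim}
\limsup_{t\to\infty}\sup_{\mathcal R(t)}w\le w^\star<\beta .
\end{equation}
Thus $v\equiv\beta$ is admitted, and $\epsilon^1<\infty$.

Now let $(x^\circ,v^\circ)$ be any admitted trajectory. For small $\delta>0$, let $x^\delta(t)$ and $v^\delta(t)$ be its averages over $[t,t+\delta]$. With $C$ independent of $\delta$, and for large $t$,
\begin{equation}\label{eq:avg}
|x^\delta-x^\circ|\le C\delta,\qquad |\dot x^\delta-X(x^\delta)-bv^\delta|\le C\delta,\qquad v^\delta\ge w(x^\delta)-C\delta .
\end{equation}
The last inequality follows from \eqref{eq:speed}. Let $\hat v$ be $v^\delta$ clipped to $[g(0)+\delta,\beta-\delta]$. Apply to \eqref{eq:free} the feedback
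\begin{equation}\label{eq:max}
v=\max\{\hat v(t),\,w(x)+\delta\}.
\end{equation}
By \eqref{eq:wlim}, for small $\delta$ there is a $t_1$ such that $w+\delta<\beta-\delta$ on $\mathcal R(t)$ for $t\ge t_1$. Start from any $\xi\in\mathcal R(t_0)$ with $t_0\ge t_1$. As long as $v\le\beta$, the state lies in $\mathcal R(t)$, and then $v\le\beta-\delta$. By continuity this holds for all $t\ge t_0$. Moreover $v\ge g(0)+\delta$, $v$ is $(C/\delta)$-Lipschitz, and $c(x,v)\ge\delta\min_{\mathcal R}|\tau'|$. With Lemma~\ref{lem:normal}(a), the trajectory is $N$-regular for an $N$ independent of $(t_0,\xi)$.

Under \eqref{eq:max}, the last component of the vector field is
\[
\max\Big\{f(x)+\hat v(t),\ \delta-\frac{x_n^{k_d+1}}{k_d\gamma}\Big\}.
\]
The first entry satisfies \eqref{eq:inc} for $i=n$. So does the second, with rate $(k_d+1)\underline x^{k_d}/(k_d\gamma)$, on $\{x_n\ge\underline x\}$. Their maximum therefore satisfies \eqref{eq:inc} with the smaller rate $\lambda'>0$. By \eqref{eq:avg}, $x^\delta$ solves this closed loop up to an error $C\delta$ for large $t$. It also lies in the convex hull of $\mathcal R$. Hence
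\[
D^+\|x-x^\delta\|_\pi\le-\lambda'\|x-x^\delta\|_\pi+C\delta .
\]
So the level $\limsup|x_r-x_1^\circ|+C\delta$ is feasible. Letting $\delta\to0$ gives $\epsilon^\star\le\epsilon^1$.

(b) If $w^\star\le g(0)$, then \eqref{eq:speed} and \eqref{eq:wlim} show that every trajectory is admitted. So $\epsilon^1=\epsilon^0$. The limit statement follows from Theorem~\ref{thm:main}.

(c) Let $(x^\circ,v^\circ)$ be the given trajectory, and use \eqref{eq:max} with $\hat v=v^\circ$. For small $\delta$ and large $t$, (R1) gives $g(0)+\delta\le v^\circ\le\beta-\delta$ and $v^\circ\ge w(x^\circ)+\delta$. So $x^\circ$ solves the closed loop exactly. The argument of part (a) now produces regular trajectories with $x-x^\circ\to0$.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:sharp}.}

\begin{proof}
We build a reference that forces the clock to cross a short interval forward and then backward. The same commands cannot produce both crossings.

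Here $w(x)=w_0(x_n)$. Since $w^\star>g(0)$, there is a $\xi>0$ with
\[
g(0)<w_0(\xi)<d_n\xi<\beta .
\]
Note that $w_0(\xi)+1/|\tau'(\xi)|=d_n\xi$. So we can fix $\alpha>0$ such that $w_0(\xi)+s/|\tau'(\xi)|\in(g(0),\beta)$ for all $s\in[-\alpha,1+\alpha]$.

Choose a smooth function $\Gamma$ of some period $P$ with $\Gamma=0$ on $[0,1]$, $-\alpha\le\Gamma'\le1+\alpha$, and $\Gamma(s_1)=s_1$ for some $s_1\in(1,P)$. To obtain one, let $\Gamma$ rise with slope greater than one until it meets the diagonal, and then return slowly to zero. For small $\delta>0$, define $x_n^r$ by
\[
\tau(x_n^r(t))=\tau(\xi)+\delta\,\Gamma(t/\delta).
\]
Its clock $\phi^r$ has speed in $[-\alpha,1+\alpha]$. By \eqref{eq:speed}, $v^r=\dot x_n^r+d_nx_n^r$ lies in $(g(0),\beta)$ for small $\delta$. Let $x^r$ be the periodic solution of \eqref{eq:free} with input $v^r$, and put $x_r=x_1^r$. This reference is smooth and positive. The cascade is stable, so $\epsilon^0=0$.

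Let $t_1\ge0$ be a multiple of $\delta P$. Suppose that a solution of \eqref{eq:plant} satisfies
\begin{equation}\label{eq:near}
|\tau(x_n)-\tau(x_n^r)|\le\delta/4\quad\text{on }[t_1,t_1+\delta P].
\end{equation}
Then $|x_n-\xi|\le C\delta$ there, with $C$ independent of $\delta$ and $u$. We have $\phi^r(t_1+\delta)=\phi^r(t_1)+\delta$ and $\phi^r(t_1+\delta s_1)=\phi^r(t_1)$. So $\phi$ crosses the interval $S=\phi^r(t_1)+(\delta/4,3\delta/4)$ upward during $[t_1,t_1+\delta]$, and downward during $[t_1+\delta,t_1+\delta s_1]$.

For $s\in S$, consider the first time after $t_1+\delta$ at which $\phi=s$. The Lipschitz function $\phi$ maps null sets to null sets. So for almost every $s$, equation \eqref{eq:plant} holds at that time, and $\dot\phi\le0$ there. By \eqref{eq:speed},
\[
g(u(s))\le w_0(\xi)+C\delta\quad\text{for almost every }s\in S .
\]
Also, $\dot\phi=0$ almost everywhere on the preimage of a null set. Using \eqref{eq:speed} again, $\dot\phi\le C\delta$ at almost every $t\in[t_1,t_1+\delta]$ with $\phi(t)\in S$. Hence
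\[
\frac\delta2=\int_{t_1}^{t_1+\delta}\mathbf 1_S(\phi(t))\,\dot\phi(t)\,dt\le C\delta^2 .
\]
Fix $\delta$ so small that this is false. Then \eqref{eq:near} fails in every period. Thus $\limsup|x_n-x_n^r|\ge c_1$ for some $c_1>0$ that is independent of the input.

Finally, $x_n^r-x_n=\prod_{i<n}(\frac d{dt}+d_i)\,e_1$, and $e_1^{(n-1)}$ is Lipschitz uniformly in the input. If $\limsup|e_1|<1$, then \eqref{eq:LK} with $l=n$ gives $c_1\le C(\limsup|e_1|)^{1/n}$. The theorem follows with $c_0=\min\{1,(c_1/C)^n\}$.
\end{proof}

\end{document}
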